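# FIXED POINTS OF NON-SELF PSEUDOCONTRACTIVE MAPPINGS: IMPOSSIBILITY ON THE HILBERT HALF-BALL AND THE OPTIMAL HÖLDER RATE ON THE BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belay, Zegeye and Boikanyo solved the split equality fixed point problem for uniformly continuous pseudocontractive self-mappings. We study what remains when the self-mapping hypothesis is dropped and only the existence of a solution is assumed. On strictly convex domains, a projected form of their algorithm still converges strongly. On the half-ball of an infinite-dimensional Hilbert space, every deterministic method fails to converge weakly to the solution for some Lipschitz pseudocontractive mapping with exactly one fixed point. On the infinite-dimensional ball, the optimal worst-case residual after $N$ evaluations of a $\nu$-Hölder mapping, $0<\nu<1$, has exact order $N^{-\nu(1+\nu)/2}$, whereas self-mappings admit $N^{-(1+\nu)/2}$ up to a logarithmic factor. This follows from matching bounds for a general class of moduli of continuity and of uniformly convex domains. The lower bounds on the rate also hold for randomized methods.

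**Key Words and Phrases:** Fixed point, non-self mapping, pseudocontractive mapping, split equality, lower bound, uniformly convex set.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J25, 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $T\colon C\to H$, we put $A=I-T$, write $F(T)$ for the fixed point set, and call $\|Ax\|$ the *residual* at $x$. We say that $T$ is

i. *pseudocontractive* if $A$ is monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ on $C$;

ii. *strictly pseudocontractive* if $\langle Ax-Ay,x-y\rangle\ge\gamma\|Ax-Ay\|^2$ on $C$ for some $\gamma>0$;

iii. a *self-mapping* if $T(C)\subset C$.

By *non-self* we mean that neither (iii) nor an inwardness condition is assumed. The mapping need not be defined outside $C$.

In 2008, Zhou [19] approximated fixed points of strictly pseudocontractive non-self mappings on arbitrary closed convex sets. In 2018, Zegeye and Tufa [18] treated Lipschitz pseudocontractive mappings $T\colon C\to H$ under an inwardness condition.

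Rates have mostly been studied for mappings on the whole space and for variational inequalities. On the whole space, the optimal residual has order $1/N$ for nonexpansive mappings and for Lipschitz monotone operators [11, 17]. For $\nu$-Hölder variational inequalities, Nemirovski [9] obtained the rate $N^{-(1+\nu)/2}$ for the gap function, and Dang and Lan [4] bounded a projected residual. Neither quantity detects the part of $Tx-x$ that is normal to the boundary of $C$.

The *split equality fixed point problem* (SEFPP) asks for a point of
$$\Omega=\{(x_1,x_2)\in F(T_1)\times F(T_2):B_1x_1=B_2x_2\},\tag{1.1}$$
where $T_i\colon C_i\to H_i$, and $B_i\colon H_i\to H_3$ are bounded linear operators. In 2025, Belay, Zegeye and Boikanyo [2] gave a strongly convergent inertial algorithm for (1.1) when the $T_i$ are uniformly continuous pseudocontractive self-mappings. Their regularity assumption is much weaker than Zhou's, but they do not cover his non-self mappings. This suggests the following question.

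**Question 1.1.** *Can the self-mapping hypothesis in [2] be removed, and at what cost?*

The answer depends on the curvature of the domain. In (b) and (c), $H$ is infinite-dimensional.

(a) On strictly convex domains the hypothesis can be removed (Theorem 3.1).

(b) On the half-ball no deterministic method can dispense with it, even for Lipschitz mappings with a unique fixed point (Theorem 3.2).

(c) On uniformly convex domains of power type $q\ge2$, and for $\nu$-Hölder mappings with $0<\nu\le1$ and $\nu<q-1$, a residual of order
$$N^{-\frac{\nu(1+\nu)}{2(q-1)}}\tag{1.2}$$
is attainable with $N$ evaluations. This order is optimal on an explicit such domain, which is the unit ball when $q=2$ (Corollary 3.1). General moduli of continuity are treated as well.

Part (a) is a short adaptation of known arguments. The main results are (b) and (c), which to our knowledge are new. Their negative statements concern one mapping, so they apply to (1.1) with $B_1=B_2=0$.

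## 2. Preliminaries

Let $N_C(p)=\{v:\langle v,y-p\rangle\le0\text{ for all }y\in C\}$. For a monotone $G\colon C\to H$ put
$$\operatorname{res}_G(p)=\min_{v\in N_C(p)}\|Gp+v\|,\qquad VI(C,G)=\{p\in C:\operatorname{res}_G(p)=0\}.$$
For all $p,y\in C$,
$$\langle Gy,p-y\rangle\le\langle Gp,p-y\rangle\le\operatorname{res}_G(p)\,\|p-y\|.\tag{2.1}$$

**Lemma 2.1.** [6, Chapter III] *Let $G\colon C\to H$ be continuous and monotone. A point $p\in C$ lies in $VI(C,G)$ if and only if $\langle Gy,p-y\rangle\le0$ for all $y\in C$. In particular, $VI(C,G)$ is closed and convex. If $G$ is strongly monotone, this set is a singleton.*

**Lemma 2.2.** [5] *For $c\in C$ and $a\in H$, the function $\lambda\mapsto\|c-P_C(c-\lambda a)\|/\lambda$ is nonincreasing on $(0,\infty)$.*

**Lemma 2.3.** [14] *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

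The set $C$ is *strictly convex* if the midpoint of any two distinct points of $C$ is an interior point. For $\kappa>0$ and $q\ge2$, it is *$(\kappa,q)$-uniformly convex* if its diameter $\Delta$ is finite and positive and, for all $x,y\in C$, it contains the closed ball of radius $\kappa\|x-y\|^q$ about $(x+y)/2$. Comparing diameters gives
$$2\kappa\Delta^{q-1}\le1.\tag{2.2}$$
The next lemma uses curvature in the manner of Levitin and Polyak [8].

**Lemma 2.4.** *Let $T\colon C\to H$ be pseudocontractive and let $x^*\in F(T)$.*

(1) *If $C$ is strictly convex, then $F(T)=VI(C,A)$.*

(2) *If $C$ is $(\kappa,q)$-uniformly convex, then $\kappa\|Ap\|\,\|p-x^*\|^{q-1}\le\operatorname{res}_A(p)$ for all $p\in C$.*

*Proof.* We may assume $d=\|p-x^*\|>0$. Let $v\in N_C(p)$, and suppose that $C$ contains the ball of radius $\delta$ about $(p+x^*)/2$. Testing $v$ on this ball and using $\langle Ap,p-x^*\rangle\ge0$, we get
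$$2\delta\|v\|\le\langle v,p-x^*\rangle\le\|Ap+v\|\,d.$$
For (1), if $p\in VI(C,A)$, the choice $v=-Ap$ gives $Ap=0$. The other inclusion is trivial. For (2), take $\delta=\kappa d^q$. By (2.2),
$$2\kappa d^{q-1}\|Ap\|\le2\kappa d^{q-1}\big(\|v\|+\|Ap+v\|\big)\le2\|Ap+v\|.\qquad\square$$

Fix a unit vector $u_0$ and write $z=tu_0+x$ with $x\perp u_0$. Our model domain $U_q$ is the closed unit ball of the norm $|z|_q=(|t|^q+\|x\|^q)^{1/q}$, so that $U_2$ is the unit ball of $H$. We have $\|z\|/\sqrt2\le|z|_q\le\|z\|$. Clarkson's inequality, applied to each component, gives
$$\Big|\frac{z+z'}2\Big|_q^q+\Big|\frac{z-z'}2\Big|_q^q\le1\qquad(z,z'\in U_q).$$
Hence $U_q$ is $(\kappa,q)$-uniformly convex with $\kappa=q^{-1}8^{-q/2}$.

A *modulus of exponent* $\nu\in(0,1]$ is a continuous nondecreasing function $\omega$ on $[0,\infty)$, vanishing exactly at $0$, such that $\omega(t)/t^\nu$ is nonincreasing. Every modulus also has exponent $1$, so
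$$\min\{1,t/s\}\,\omega(s)\le\omega(t)\le\max\{1,t/s\}\,\omega(s)\qquad(s,t>0).\tag{2.3}$$
For real $n,r>0$ put $g_n(r)=\omega(r/\sqrt n)/\sqrt n$. For $\lambda\ge1$,
$$\lambda^{-1}g_n(r)\le g_{\lambda n}(r)\le\lambda^{-1/2}g_n(r),\qquad g_n(r)\le g_n(\lambda r)\le\lambda^\nu g_n(r).\tag{2.4}$$
Let $\mathcal P(C,\omega)$ be the class of pseudocontractive $T\colon C\to H$ with $F(T)\ne\emptyset$ and $\|Ax-Ay\|\le\omega(\|x-y\|)$. On a bounded domain, imposing the modulus on $T$ instead of $A$ changes it only by a constant factor.

A *deterministic method* chooses points $z_1,z_2,\ldots\in C$ and reports approximations $w_1,w_2,\ldots\in H$. Both $z_n$ and $w_n$ are arbitrary functions of $Tz_1,\dots,Tz_{n-1}$, and the method has full knowledge of $C$ and $\omega$. Inertial terms, anchors and line searches all fit this description, with $w_n$ the latest completed iterate. In a *randomized method* these functions are measurable and also depend on a random seed. A method with $N$ evaluations returns $z_{N+1}$.

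## 3. Main results

### 3.1. Strictly convex domains

Put $Z=C_1\times C_2$, $A_i=I-T_i$ and $L(x_1,x_2)=B_1x_1-B_2x_2$.

**Conditions**

(C1) Each $C_i\subset H_i$ is closed, convex and strictly convex.

(C2) Each $T_i\colon C_i\to H_i$ is uniformly continuous and pseudocontractive, and $\Omega\neq\emptyset$.

(C3) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\zeta_n>0$ and $\zeta_n/\alpha_n\to0$.

The following is the scheme of [2], with the projection of Tseng's method [15] restored in Step 2.

**Algorithm 3.1.** Fix $z_0,z_1,u\in H_1\times H_2$, $\mu,l\in(0,1)$, $\gamma>0$ and $0<\beta\le(1+\|L\|^2)^{-1}$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|z_n-z_{n-1}\|\le\zeta_n$, and set
$$y_n=z_n+\theta_n(z_n-z_{n-1}),\qquad a_n=P_Zy_n,\qquad c_n=P_Z(a_n-\beta_nL^*La_n),$$
where $\beta_n\in[\beta,\beta+1]$ satisfies $\beta_n\|L^*La_n\|^2\le\|La_n\|^2$.

**Step 2.** For $i=1,2$, let $\lambda_{n,i}$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $e=P_{C_i}(c_{n,i}-\lambda A_ic_{n,i})$ satisfies
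$$\lambda\|A_ie-A_ic_{n,i}\|\le\mu\|e-c_{n,i}\|.$$
Call the accepted point $e_{n,i}$.

**Step 3.** Set $p_{n,i}=e_{n,i}-\lambda_{n,i}(A_ie_{n,i}-A_ic_{n,i})$ and $z_{n+1}=\alpha_nu+(1-\alpha_n)p_n$.

**Theorem 3.1.** *Under* (C1)–(C3), *the set $\Omega$ is closed and convex, Algorithm 3.1 is well defined, and $z_n\to P_\Omega u$ strongly.*

*Proof.* The first assertion follows from Lemmas 2.1 and 2.4(1). We omit indices when working in one block. If the first trial in Step 2 gives $e=c$, it is accepted. Otherwise, as $\lambda\to0$, the quotient $\|c-e\|/\lambda$ stays away from zero by Lemma 2.2, while $Ae\to Ac$. So the search ends.

Let $z^*=P_\Omega u$, and let $x^*$ be its component in the block. Since $(c-p)/\lambda\in Ae+N_C(e)$, we have $\langle c-p,e-x^*\rangle\ge0$. Therefore
$$\|p-x^*\|^2\le\|c-x^*\|^2-\|c-e\|^2+\|p-e\|^2\le\|c-x^*\|^2-(1-\mu^2)\|c-e\|^2.$$
Combining this with Step 1 and $Lz^*=0$ gives $\|p_n-z^*\|^2\le\|y_n-z^*\|^2-D_n$, where
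$$D_n=\|y_n-a_n\|^2+\beta\|La_n\|^2+(1-\mu^2)\|c_n-e_n\|^2.$$
It follows that
$$\|z_{n+1}-z^*\|\le(1-\alpha_n)\|z_n-z^*\|+\alpha_n\big(\|u-z^*\|+\zeta_n/\alpha_n\big),$$
so $\{z_n\}$ is bounded. Hence $s_n=\|z_n-z^*\|^2$ satisfies, for some constant $K$,
$$s_{n+1}\le(1-\alpha_n)(s_n-D_n)+\alpha_nb_n,\qquad b_n=2\langle u-z^*,z_{n+1}-z^*\rangle+K\zeta_n/\alpha_n.$$

Consider a subsequence as in Lemma 2.3. Along it $D_n\to0$, so $La_n\to0$ and the points $a_n,c_n,e_n,p_n,z_{n+1}$ lie within $o(1)$ of $z_n$. In each block put $\lambda'=\min\{\gamma,\lambda/l\}$ and $e'=P_C(c-\lambda'Ac)$. Lemma 2.2 gives $\|c-e'\|\le\|c-e\|/l\to0$, and hence $\|Ac-Ae'\|\to0$. Either $\lambda'=\gamma$ or the trial $\lambda'$ was rejected, and in both cases $\|c-e'\|/\lambda'\to0$. Thus
$$\operatorname{res}_A(e')\le\|c-e'\|/\lambda'+\|Ac-Ae'\|\to0.$$
By (2.1) and Lemmas 2.1 and 2.4(1), every weak cluster point of the subsequence belongs to $\Omega$. So $\limsup b_n\le0$ along it, and Lemma 2.3 applies. $\square$

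### 3.2. No convergent method on the half-ball

Let $E=u_0^\perp$, let $S$ be the unit sphere of $E$, and let
$$C_+=\{tu_0+x:\ x\in E,\ t\ge0,\ t^2+\|x\|^2\le1\}.$$
For a nonempty closed convex subset $Q$ of the unit ball of $E$, define
$$f_Q(x)=\tfrac12\big(\|x\|^2-\|x-P_Qx\|^2-1\big),\qquad A_Q(tu_0+x)=-f_Q(x)u_0+tP_Qx,$$
and put $T_Q=I-A_Q$ on $C_+$.

**Lemma 3.1.** *The mapping $T_Q$ is pseudocontractive and $A_Q$ is $2$-Lipschitz. If $Q=\overline{\operatorname{conv}}\,V$, then $F(T_Q)=\overline V\cap S$.*

*Proof.* Write $f=f_Q$. Since
$$f(x)=\max_{y\in Q}\big(\langle x,y\rangle-\tfrac12\|y\|^2\big)-\tfrac12,$$
the function $f$ is convex and $1$-Lipschitz, and $P_Qx$ is a subgradient at $x$. For $z,z'\in C_+$, the product $\langle A_Qz-A_Qz',z-z'\rangle$ equals
$$t\big[f(x')-f(x)-\langle P_Qx,x'-x\rangle\big]+t'\big[f(x)-f(x')-\langle P_Qx',x-x'\rangle\big]\ge0.$$
The Lipschitz bound follows from $\|tP_Qx-t'P_Qx'\|\le|t-t'|+\|x-x'\|$.

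On $C_+$, we have $f(x)=0$ exactly when $x\in Q\cap S$, and then $t=0$. So $F(T_Q)=Q\cap S$. If $x\in Q\cap S$, then $\sup_{v\in V}\langle x,v\rangle=1$. Since $\|x-v\|^2\le2-2\langle x,v\rangle$, we get $x\in\overline V$. $\square$

**Theorem 3.2.** *Let $\dim H=\infty$. For every deterministic method on $C_+$ there is a pseudocontractive $T\colon C_+\to H$ such that $I-T$ is $2$-Lipschitz, $T$ has exactly one fixed point $x^*$, and $\{w_n\}$ does not converge weakly to $x^*$.*

*Proof.* Fix $e\in S$ and put $V_0=\{e/2,-e/2\}$. We run the method and construct finite sets $V_0\subset V_1\subset\cdots$, with convex hulls $Q_n$.

At step $n$ the method produces $z_n=t_nu_0+x_n$ and $w_n$, and we answer $T_{Q_{n-1}}z_n$. Put $\sigma_n=-1$ if $\langle w_n,e\rangle\ge0$, and $\sigma_n=1$ otherwise. Call a vector of $S$ *fresh* if it is orthogonal to $e,x_1,\dots,x_n$ and to all fresh vectors used before.

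A *branch of sign* $\sigma$ is a finite or infinite sequence
$$v_1=\tfrac12\sigma e+\tfrac12u^{(1)},\qquad v_k=v_{k-1}+2^{-k/2}u^{(k)}\quad(k\ge2),$$
where $u^{(k)}$ is fresh when $v_k$ is created. Then $\|v_k\|^2=1-2^{-k}$. An infinite branch converges to a point of $S$ whose inner product with $e$ is $\sigma/2$.

We keep an *active* branch and a *reserve* branch. The reserve branch has sign $+1$ and is initially empty.

- If $n>1$ and $\sigma_n=\sigma_{n-1}$, append one point to the active branch.
- Otherwise, abandon the active branch (if any), create the first point of a new active branch of sign $\sigma_n$, and append one point to the reserve branch.

Let $V_n$ consist of $V_{n-1}$ and the new points. Put $V=\bigcup_nV_n$, $Q=\overline{\operatorname{conv}}\,V$ and $T=T_Q$.

*All answers agree with $T$.* Let $\Pi_n$ be the orthogonal projection onto the orthogonal complement of the fresh vectors chosen at steps $n,n+1,\dots$. Then $\Pi_nx_n=x_n$ and $\Pi_nV\subset V_{n-1}$. For $y\in Q$ we therefore have $\Pi_ny\in Q_{n-1}\subset Q$ and $\|x_n-\Pi_ny\|\le\|x_n-y\|$. Hence $P_Qx_n=P_{Q_{n-1}}x_n$, and so $Tz_n=T_{Q_{n-1}}z_n$.

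*The fixed point is unique and is missed.* Points on different branches are at distance at least $1/2$, and every point of $V$ has norm less than $1$. By Lemma 3.1, $F(T)$ is the set of limits of the infinite branches.

**Case I.** The signs $\sigma_n$ are eventually equal to some $\sigma$. Then only the last active branch is infinite. Its limit $x^*$ satisfies $\sigma\langle x^*,e\rangle=1/2$, while $\sigma\langle w_n,e\rangle\le0$ for all large $n$.

**Case II.** The signs change infinitely often. Then only the reserve branch is infinite. Its limit $x^*$ satisfies $\langle x^*,e\rangle=1/2$, while $\langle w_n,e\rangle<0$ infinitely often.

In both cases $F(T)=\{x^*\}$ and $|\langle w_n-x^*,e\rangle|\ge1/2$ infinitely often. $\square$

### 3.3. A lower bound on the rate

We need a bounded monotone mapping that discloses one coordinate at a time. For $x\in\mathbb R^k$ put
$$y_0=1+\min_jx_j,\qquad y_j=\min\{y_{j-1},x_j\},\qquad \pi_j(x)=y_{j-1}-y_j\quad(1\le j\le k).$$
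Thus $\pi(x)$ records the decrements of a running minimum. It serves as a Lipschitz substitute for the subgradient of the maximum function used in [10]. A related chain with values in a simplex, defined by inverting a monotone operator, appears in [12].

**Lemma 3.2.** *The mapping $-\pi$ is monotone, and $\|\pi(x)-\pi(x')\|\le2\min\{1,\|x-x'\|\}$. If $x_j\ge x_i$ for all $j>i$, then $\pi(x)=(\pi(x_1,\dots,x_i),0,\dots,0)$.*

*Proof.* We have $\pi_j\ge0$, $\sum_j\pi_j=1$, $x_j-y_j\ge0$ and $\pi_j(x_j-y_j)=0$. Use primes for the quantities attached to $x'$, and put $d_j=y_j-y_j'$. Then $d_0=d_k$, and
$$\langle\pi-\pi',x-x'\rangle\le\sum_{j=1}^k(\pi_j-\pi_j')d_j=\sum_{j=1}^k(d_{j-1}-d_j)d_j=-\tfrac12\|\pi-\pi'\|^2.$$
This gives monotonicity and the Lipschitz constant $2$. The simplex has diameter at most $\sqrt2$. The last assertion is immediate from the definition. $\square$

We say that $C$ has an *$(r,h)$-cap*, where $r>0$ and $0\le h\le r$, if after a translation
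$$\{hu_0+x:\ x\in E_0,\ \|x\|\le5r\}\subset C\subset\{z:\langle z,u_0\rangle\ge0\}$$
for some unit vector $u_0$ and some infinite-dimensional subspace $E_0\perp u_0$.

**Theorem 3.3.** *Let $C$ have an $(r,h)$-cap, let $\omega$ be a modulus, and let $N\ge1$ and $\delta\in(0,1)$. For every randomized method with $N$ evaluations there is $T\in\mathcal P(C,\omega)$ such that, with probability at least $1-\delta$,*
$$\|z_{N+1}-Tz_{N+1}\|\ge\frac1{24}\min\Big\{\omega(r),\ \frac rh\,g_{N+1}(r)\Big\}.\tag{3.1}$$
*For $h=0$ the minimum is $\omega(r)$.*

*Proof.* Put $M=N+1$, $s=r/\sqrt M$, $\tau=h/r\in[0,1]$ and $c=e^{-\tau}/2>1/6$.

*Step 1: a planar mapping.* Let
$$\varphi(\xi)=\int_0^\xi\min\{1,\max\{0,y\}\}\,dy,\qquad f(\xi)=\varphi(\xi-1)-\varphi(\xi-2)\in[0,1].$$
On $\mathbb R\times[0,\infty)$ consider
$$\ell(\xi,t)=(1-e^{-t})\varphi(\xi-1)+e^{-t}\varphi(\xi-2)-ct=\varphi(\xi-1)-e^{-t}f(\xi)-ct.$$
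The first expression shows that $\ell$ is convex in $\xi$, because $t\ge0$. The second shows that it is concave in $t$. Hence
$$\Gamma=(\partial_\xi\ell,-\partial_t\ell)=\big(\varphi'(\xi-1)-e^{-t}f'(\xi),\ c-e^{-t}f(\xi)\big)$$
is monotone on this half-plane. Each component is $1$-Lipschitz in each variable and takes values in an interval of length $1$. So $\|\Gamma a-\Gamma a'\|\le2\min\{1,\|a-a'\|\}$. Moreover,
$$\Gamma(\xi,t)=(0,c)\ \text{ for }\xi\le1,\qquad\Gamma(2,\tau)=(1-e^{-\tau},0).\tag{3.2}$$

*Step 2: the instance.* Let $u_1,\dots,u_{M+1}\in E_0$ be orthonormal vectors, to be chosen in Step 3. Put $\sigma_j=s$ for $j\le M$ and $\sigma_{M+1}=r$. For $z\in C$ let
$$\xi_j(z)=\langle z,u_j\rangle/\sigma_j,\qquad X(z)=\big(\xi_j(z)+j/M\big)_{j=1}^{M+1},$$
$$\Psi z=-\sum_{j=1}^{M+1}\frac s{\sigma_j}\,\pi_j(X(z))\,u_j,\qquad\Lambda z=\Gamma_1u_{M+1}+\Gamma_2u_0,$$
where $\Gamma$ is evaluated at $(\xi_{M+1}(z),\langle z,u_0\rangle/r)$. Both $\Psi$ and $\Lambda$ are monotone on $C$, by Lemma 3.2 and Step 1. Define $T=I-A$, where
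$$A=\alpha\big(\Lambda+\sqrt M(1-e^{-\tau})\Psi\big),\qquad\alpha=\tfrac14\min\{\omega(r),\,g_M(r)/\tau\}.$$
Then $A$ is monotone. Since $1-e^{-\tau}\le\tau$ and $\alpha\sqrt M\,\tau\le\omega(s)/4$, for $d=\|z-z'\|$ we get from (2.3)
$$\|Az-Az'\|\le\tfrac12\omega(r)\min\{1,d/r\}+\tfrac12\omega(s)\min\{1,d/s\}\le\omega(d).$$

The point
$$z^*=hu_0+4s\sum_{j=1}^Mu_j+2ru_{M+1}$$
belongs to $C$, because its component in $E_0$ has norm $\sqrt{20}\,r$. The last entry of $X(z^*)$ is $3+1/M$, and all others are at least $4+1/M$. Hence $\pi(X(z^*))=(0,\dots,0,1)$ and $\Psi z^*=-u_{M+1}/\sqrt M$. By (3.2), $Az^*=0$. Thus $T\in\mathcal P(C,\omega)$.

*Step 3: hiding the directions.* Let $k\le M$, and suppose that
$$|\langle z,u_j\rangle|\le\frac s{2M}\quad\text{for all }j\ge k.\tag{3.3}$$
Then $X_j(z)\ge X_k(z)$ for $j>k$, and $\xi_{M+1}(z)\le1$. By Lemma 3.2 and (3.2), $Az$ equals
$$A^{(k)}z:=\alpha cu_0-\alpha\sqrt M(1-e^{-\tau})\sum_{j=1}^k\pi_j\big(X_1(z),\dots,X_k(z)\big)u_j.$$
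This expression does not involve $u_{k+1},\dots,u_{M+1}$.

Fix an infinite orthonormal sequence in $E_0$. We simulate the method, answering its $k$-th query by $z_k-A^{(k)}z_k$. Once $u_1,\dots,u_{k-1}$ are fixed, the random points $z_1,\dots,z_k$ are defined. An orthonormal sequence converges weakly to zero. By dominated convergence, we can therefore choose an unused, non-random member $u_k$ of it with
$$\mathbb P\Big(\max_{i\le k}|\langle z_i,u_k\rangle|>\frac s{2M}\Big)\le\frac\delta{M+1}.$$
Do this for $k=1,\dots,M$, and then choose $u_{M+1}$ in the same way for $z_1,\dots,z_M$.

With probability at least $1-\delta$, every $z_k$ satisfies (3.3). On this event, by induction on $k$, the simulation coincides with the run on $T$, and
$$\|Az_M\|\ge\langle Az_M,u_0\rangle=\alpha c>\alpha/6.$$
This proves (3.1). $\square$

### 3.4. A matching upper bound

The next lemma combines the extragradient step [7, 9] with recursive regularization [1, 3].

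**Lemma 3.3.** *Let $G\colon C\to H$ be monotone with $\|Gx-Gy\|\le\omega(\|x-y\|)$, where $\omega$ is a modulus. Let $z_0\in C$ be within distance $R$ of a point of $VI(C,G)$, and let $n,K\ge1$ be integers. With $2nK$ evaluations of $G$ and as many projections onto $C$, one can compute $z_K\in C$ such that some $p\in C$ satisfies*
$$\|z_K-p\|\le2^{-K}R,\qquad\|p-z_0\|\le2R,\qquad\operatorname{res}_G(p)\le16\sum_{k=0}^{K-1}g_n(2^{-k}R).$$

*Proof.* Put $r_k=2^{-k}R$, $\mu_k=8g_n(r_{k-1})/r_{k-1}$ and
$$\psi_k(x)=\tfrac12\sum_{j=1}^k\mu_j\|x-z_{j-1}\|^2.$$
Let $p_0$ be the given point of $VI(C,G)$. For $k\ge1$, let $p_k$ be the unique point of $VI(C,G+\nabla\psi_k)$. We construct $z_k$ with $\|z_k-p_k\|\le r_k$ by induction.

Adding the variational inequalities for $p_{k-1}$ and $p_k$ gives $\langle p_k-z_{k-1},p_{k-1}-p_k\rangle\ge0$. Hence
$$\|p_k-z_{k-1}\|^2+\|p_k-p_{k-1}\|^2\le r_{k-1}^2.\tag{3.4}$$
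Put $s=r_{k-1}/\sqrt n$ and $\lambda=s/\omega(s)$, so that $\lambda\mu_k=8/n$. Let $J(a)$ minimize $\lambda\psi_k+\frac12\|\cdot-a\|^2$ over $C$; computing it takes one projection. Starting from $x=z_{k-1}$, repeat $n$ times the step $x\mapsto x^+$ given by
$$w=J(x-\lambda Gx),\qquad x^+=J(x-\lambda Gw),$$
and call the result $z_k$.

By strong convexity, $\bar x=J(x-\lambda b)$ satisfies, for every $y\in C$,
$$2\lambda\big[\langle b,\bar x-y\rangle+\psi_k(\bar x)-\psi_k(y)\big]\le\|x-y\|^2-\|x-\bar x\|^2-(1+8/n)\|\bar x-y\|^2.$$
Add the cases $(b,y)=(Gw,p_k)$ and $(b,y)=(Gx,x^+)$. Monotonicity and the definition of $p_k$ give $\langle Gw,w-p_k\rangle+\psi_k(w)-\psi_k(p_k)\ge0$. Therefore
$$\begin{aligned}(1+8/n)\|x^+-p_k\|^2&\le\|x-p_k\|^2-\|x-w\|^2-\|w-x^+\|^2+2\lambda\langle Gw-Gx,w-x^+\rangle\\&\le\|x-p_k\|^2-\|x-w\|^2+\lambda^2\omega(\|x-w\|)^2\\&\le\|x-p_k\|^2+s^2.\end{aligned}$$
The last line uses $\lambda\omega(d)\le\max\{s,d\}$, which follows from (2.3). Since $(1+8/n)^n\ge9$, after $n$ steps we have
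$$\|z_k-p_k\|^2\le r_{k-1}^2/9+ns^2/8\le r_k^2.$$

Take $p=p_K$. By (3.4), $\|p-z_{j-1}\|\le r_{j-1}+r_j+\dots\le2r_{j-1}$ for $1\le j\le K$. Finally,
$$\operatorname{res}_G(p)\le\|\nabla\psi_K(p)\|\le\sum_{j=1}^K2\mu_jr_{j-1},$$
which is the stated bound. $\square$

Now assume the following.

(C4) $q\ge2$, and $\omega$ is a modulus of exponent $\nu\in(0,1]$ with $\nu<q-1$.

For $N\ge1$ define $\rho_N>0$ by
$$g_N(\rho_N)=\rho_N^{\,q-1}\,\omega(\rho_N).\tag{3.5}$$
To see that this is well defined, put $\Theta_N(\rho)=\rho^{q-1}\omega(\rho)/g_N(\rho)$. By (2.4), for $\lambda\ge1$ and $1\le N'\le N$,
$$\sqrt N\rho^{q-1}\le\Theta_N(\rho)\le N\rho^{q-1},\qquad\Theta_N(\lambda\rho)\ge\lambda^{q-1-\nu}\Theta_N(\rho),\qquad\Theta_{N'}\ge\frac{N'}N\Theta_N.$$
So (3.5) has exactly one solution, and
$$N^{-1}\le\rho_N^{\,q-1}\le N^{-1/2},\qquad\rho_{N'}\le(N/N')^{1/(q-1-\nu)}\rho_N.\tag{3.6}$$

**Algorithm 3.2.** Let $C$ be $(\kappa,q)$-uniformly convex with diameter $\Delta$, and let $\rho=\rho_N$. Put
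$$R_j=2^j\rho,\qquad b_j=4^{q+1}\kappa^{-1}(j+2)\,2^{-j(q-1-\nu)},\qquad n_j=\big\lceil N\max\{b_j,b_j^2\}\big\rceil.$$
Let $j_0\ge0$ be the least integer with $R_{j_0}\ge\Delta$. Start with any $x\in C$ and $j=j_0$.

**Step 1.** If $j=0$, return $x$. Otherwise apply Lemma 3.3 with $G=A$, $z_0=x$, $R=R_j$, $n=n_j$ and $K=j+2$, and replace $x$ by the result.

**Step 2.** If $\|Ax\|\le2\omega(\rho)$, return $x$. Otherwise decrease $j$ by one and go to Step 1.

**Theorem 3.4.** *Let* (C4) *hold, let $C$ be $(\kappa,q)$-uniformly convex, and let $T\in\mathcal P(C,\omega)$. Then Algorithm 3.2 returns a point with residual at most $2\omega(\rho_N)$ after at most $K_0N$ evaluations, where $K_0\geq1$ depends only on $\kappa,q,\nu$.*

*Proof.* Fix $x^*\in F(T)$. We claim that $\|x-x^*\|\le R_j$ whenever Step 1 is entered. This holds for $j=j_0$.

Suppose that it holds at a level $j\ge1$ and that Step 2 does not return. The point $p$ of Lemma 3.3 is within $\rho/4$ of the new $x$, so $\|Ap\|>\omega(\rho)$. Treating $b_j\ge1$ and $b_j<1$ separately in (2.4), we find $g_{n_j}(R_j)\le2^{j\nu}g_N(\rho)/b_j$. Lemma 2.4(2), Lemma 3.3 and (3.5) now give
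$$\kappa\,\omega(\rho)\|p-x^*\|^{q-1}\le\frac{16(j+2)2^{j\nu}}{b_j}\,g_N(\rho)=\kappa\,\omega(\rho)\,(R_j/4)^{q-1}.$$
Hence $\|x-x^*\|\le\rho/4+R_j/4\le R_{j-1}$, which proves the claim. If level $0$ is reached, then $\|Ax\|\le\omega(\rho)$.

The number of evaluations is at most
$$\sum_{j=1}^{j_0}\big(2(j+2)n_j+1\big)\le2N\sum_{j=1}^\infty(j+2)(b_j+b_j^2)+j_0(j_0+6).$$
The series converges because $\nu<q-1$. By (2.2) and (3.6), $j_0=O(\log(2N))$. $\square$

**Corollary 3.1.** *Let* (C4) *hold and let $\dim H=\infty$. Let $\mathcal E_N$ be the infimum, over methods with $N$ evaluations, of the worst-case expected residual on $\mathcal P(U_q,\omega)$. For deterministic methods, and also for randomized ones,*
$$\frac{\omega(\rho_N)}{1200}\le\mathcal E_N\le K_1\,\omega(\rho_N)\qquad(N\ge1),$$
*where $K_1$ depends only on $q$ and $\nu$. For $\omega(t)=t^\nu$, the number $\omega(\rho_N)$ equals* (1.2).

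*Proof.* Put $\rho=\rho_N\le1$, $r=\rho/25$ and $h=(5r)^q$. Then $h/r=5^{2-q}\rho^{q-1}\le\rho^{q-1}\le1$ and $(1-h)^q+(5r)^q\le1$. So $U_q$, translated by $u_0$, has an $(r,h)$-cap. By (2.3), (2.4) and (3.5),
$$\omega(r)\ge\frac{\omega(\rho)}{25},\qquad\frac rh\,g_{N+1}(r)\ge\rho^{1-q}\,\frac{g_N(\rho)}{50}=\frac{\omega(\rho)}{50}.$$
Theorem 3.3 with $\delta\to0$ gives the lower bound.

If $N\ge K_0$, apply Theorem 3.4 with $N'=\lfloor N/K_0\rfloor$, and use (3.6) and (2.3). If $N<K_0$, then $\rho_N\ge1/K_0$, and every point has residual at most $\omega(\Delta)\le\max\{1,K_0\Delta\}\,\omega(\rho_N)$.

For $\omega(t)=t^\nu$, equation (3.5) reads $\rho_N^{q-1}=N^{-(1+\nu)/2}$. $\square$

**Remark 3.1.** Among Hölder moduli, (C4) excludes only $(q,\nu)=(2,1)$. In that case $\rho_N=1/N$. The same proofs give a lower bound of order $1/N$, and a residual $2/N$ after $O(N\log^4(2N))$ evaluations.

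## 4. Applications

### 4.1. Rates for the split equality problem

A product of two uniformly convex sets is not strictly convex, so Theorem 3.4 does not apply to (1.1) directly. We localize the two blocks separately.

**Theorem 4.1.** *Let $C_1,C_2$ be $(\kappa,q)$-uniformly convex, let $T_i\in\mathcal P(C_i,t^\nu)$ with $0<\nu\le1$, and suppose that $\|L\|\le1$ and $\Omega\ne\emptyset$. Put $m=\max\{2,(q-1)/\nu\}$. For $0<\varepsilon\le1/2$, one can compute $z\in C_1\times C_2$ with*
$$\max\{\|A_1z_1\|,\|A_2z_2\|,\|Lz\|\}\le2\varepsilon$$
*using $O(\varepsilon^{-2m/(1+\nu)}\log^2(1/\varepsilon))$ evaluations of $T_1,T_2,L,L^*$ and projections. The constant depends only on $\kappa,q,\nu$. If $q-1\ge2\nu$, the exponent of $\varepsilon$ is optimal for $C_1=C_2=U_q$ in infinite dimensions.*

*Proof.* Fix $x^*\in\Omega$. Put $\rho=\varepsilon^{1/\nu}$ and $\Delta=\max\{1,(2\kappa)^{-1/(q-1)}\}$. We maintain points $a_i\in C_i$ and radii $R_i\in[\rho,\Delta]$ with $\|a_i-x_i^*\|\le R_i$. By (2.2), we can start with $R_i=\Delta$.

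In the variables $\zeta_i=(x_i-a_i)/R_i$, define on the rescaled product domain
$$(G\zeta)_i=\varepsilon^{2-m}R_i^{-\nu}A_ix_i+R_i(L^*Lx)_i.$$
Then $G\zeta^*=0$, $\|\zeta^*\|\le2$, and
$$\langle G\zeta-G\zeta',\zeta-\zeta'\rangle\ge\|L(x-x')\|^2.\tag{4.1}$$
Also, $G$ has the modulus $2\varepsilon^{2-m}t^\nu+\Delta^2t$.

Choose $c\in(0,1/3]$ with $4c\Delta^{\nu m+1}\le\kappa4^{1-q}$. Apply Lemma 3.3 from the origin, with $R=2$ and $K=\lceil\log_2(8\Delta/\rho)\rceil$. Its bound on $\operatorname{res}_G$ is a sum of two geometric series and is $O(\varepsilon^{2-m}n^{-(1+\nu)/2})$. Hence some $n=O(\varepsilon^{-2m/(1+\nu)})$ makes it at most $c^2\varepsilon^2$.

Let $z$ and $p$ be the two points given by the lemma, written in the original variables. Then $\|z-p\|\le\rho/4$, and in the rescaled variables $p$ is within distance $6$ of $x^*$. By (2.1) and (4.1), $\|Lp\|^2\le6c^2\varepsilon^2$. So $\|Lp\|\le3c\varepsilon$ and $\|Lz\|\le2\varepsilon$.

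The normal cone of a product is the product of the normal cones. Using $\varepsilon\le R_i^\nu$, $m\ge2$ and $\nu m\ge q-1$, we obtain
$$\begin{aligned}\operatorname{res}_{A_i}(p_i)&\le\varepsilon^{m-2}R_i^\nu\big(c^2\varepsilon^2+3c\varepsilon R_i\big)\\&\le c\varepsilon\big(R_i^{\nu m}+3R_i^{\nu m+1-\nu}\big)\le\kappa\varepsilon(R_i/4)^{q-1}.\end{aligned}$$

If $\|A_iz_i\|\le2\varepsilon$ for both $i$, we stop. Otherwise choose $i$ with $\|A_iz_i\|>2\varepsilon$. Then $\|A_ip_i\|>\varepsilon$, so Hölder continuity and Lemma 2.4(2) give
$$\rho<\|p_i-x_i^*\|\le R_i/4.$$
We may therefore replace $(a_i,R_i)$ by $(z_i,R_i/2)$ and repeat. There are at most $1+2\log_2(\Delta/\rho)$ rounds, each costing $O(nK)$.

If $q-1\ge2\nu$, then $m=(q-1)/\nu$. Optimality follows from Corollary 3.1 with $L=0$ and $T_2=I$. $\square$

### 4.2. Comparison with self-mappings

If $T(C)\subset C$, then $\langle Ap,v\rangle=\langle p-Tp,v\rangle\ge0$ for $v\in N_C(p)$. Hence $\operatorname{res}_A(p)=\|Ap\|$, and Lemma 3.3 gives the following.

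**Corollary 4.1.** *Let $C$ have finite diameter $\Delta>0$ and let $T\in\mathcal P(C,\omega)$ be a self-mapping. For integers $n,K\ge1$, one can find with $2nK$ evaluations a point whose residual is at most*
$$\omega(2^{-K}\Delta)+16\sum_{k=0}^{K-1}g_n(2^{-k}\Delta).$$

For $\omega(t)=t^\nu$ and large $N$, the choice $K=\lceil\nu^{-1}\log_2N\rceil$, $n=\lfloor N/(2K)\rfloor$ gives a residual $O((\log N/N)^{(1+\nu)/2})$.

## 5. Examples

In this section $\dim H=\infty$.

**Example 5.1.** The square root and cube root in [2, Example 5.1] have Hölder exponents $1/2$ and $1/3$. For these exponents on the unit ball, Corollaries 3.1 and 4.1 give:

| $\nu$ | Self-mappings (upper bound, up to logarithms) | Non-self mappings (exact order) |
|---|---|---|
| $1/2$ | $N^{-3/4}$ | $N^{-3/8}$ |
| $1/3$ | $N^{-2/3}$ | $N^{-2/9}$ |

By Theorem 4.1, the last column is also the optimal rate, up to logarithms, for the SEFPP with non-self mappings on two balls.

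**Example 5.2.** The function $\omega(t)=1/\log(e^2+1/t)$ is a modulus of exponent $1/2$. By (3.6) and Corollary 3.1, the optimal residual for non-self mappings on the ball has order $1/\log N$. For self-mappings, Corollary 4.1 with $K=\lceil N^{1/4}\rceil$ and $n=\lfloor N/(2K)\rfloor$ gives $O(N^{-1/8})$. So dropping the self-mapping hypothesis turns a cost polynomial in $1/\varepsilon$ into an exponential one.

**Example 5.3.** By Lemma 3.1, every nonempty closed subset of $S$ is the fixed point set of a Lipschitz pseudocontractive mapping on $C_+$. Taking $S$ itself, we get a fixed point set that is neither convex nor weakly sequentially closed. Both conclusions of [2, Lemma 2.9], convexity of $F(T)$ and demiclosedness of $I-T$, therefore fail for non-self mappings. A three-point monotone set in the plane showing the same failure of convexity appears in [13, Proposition 3].

## 6. Conclusions

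The self-mapping hypothesis of [2] can be replaced by strict convexity of the domains. It cannot simply be deleted: on the infinite-dimensional half-ball, no deterministic method converges weakly to a fixed point for all solvable Lipschitz pseudocontractive problems. On uniformly convex domains of power type, and under (C4), the optimal worst-case rate is determined by equation (3.5). In particular, no choice of inertial terms or step sizes improves on it.

We have not determined the logarithmic factor in Remark 3.1, and Theorem 4.1 is claimed to be optimal only when $q-1\ge2\nu$. Theorem 3.2 is proved only for deterministic methods.
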